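# Gluing and Completing Completely Unimodal Functions Are NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund, Sandberg and Vorobyov describe two schemes for generating completely unimodal pseudo-boolean functions (CUPBFs). One glues two cubes along a new coordinate, and the other assigns values one vertex at a time. We prove that it is NP-complete to decide whether a non-absorbing gluing exists, and whether a legal partial assignment can be completed, even when the input is a full table over $\{0,1\}^n$. The second problem is that of extending a partial shelling of the cross-polytope. Under the Exponential Time Hypothesis, neither problem can be solved in time $2^{2^{(1-\varepsilon)n}}$ for any $\varepsilon>0$. Unconditionally, the backtracking of the gluing scheme makes $2^{2^{n-o(n)}}$ calls on some inputs. All bounds concern the worst case.

## 1 Introduction

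A CUPBF is an injective function on the boolean hypercube with exactly one local maximum on each face (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988). Such functions abstract linear programs and strategy improvement in games. Experiments with them require a supply of instances, and these are hard to produce.

In this paper we study the two generators described by Björklund, Sandberg & Vorobyov (2002). The *gluing scheme* places two CUPBFs side by side, groups the connecting edges into classes, and searches for an acyclic way to direct the classes. Its authors note that the search may be exponential in the number of classes, although they saw almost no backtracking. The older *incremental scheme* (Björklund, Petersson & Vorobyov 2001) hands out values in order, subject to a test on each new vertex. Both schemes build explicit tables, so time $2^{O(n)}$ counts as efficient. One may hope that a better search would make the first scheme efficient on all inputs, and that efficient look-ahead would keep the second from getting stuck. We show that either improvement would imply **P** = **NP**.

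The classes are close relatives of the *phases* of Schurr (2004), which describe all gluings when cycles are allowed. Phases of an explicit table can be computed in polynomial time (Borzechowski & Weber 2023), so acyclicity is the source of our hardness. The known PSPACE-completeness results for phases and for recognition (Borzechowski & Weber 2023, Gärtner & Thomas 2015) concern cubes given by circuits, and both problems are easy for tables. Marques (2024) studies the completion of partial orientations when cycles are allowed.

Runs of the incremental scheme are the partial shellings of the cross-polytope. Hall (2004) found one in dimension 12 that cannot be extended. Chalopin, Chepoi, Moran & Warmuth (2022) deduced that some ample concept classes have no corner peeling. Non-extendable shellings of skeleta of simplices were found by Bolognini & Sentinelli (2026). Shellability is NP-complete for simplicial complexes (Goaoc, Paták, Patáková, Tancer & Wagner 2019), and even for balls (Paták & Tancer 2022). Those reductions design their own complexes, whereas here the complex is fixed and only the beginning of the shelling may be chosen. To our knowledge, no hardness result was known for either of our problems.

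Several ingredients are borrowed. The switches of Section 4 follow the polygraph reductions of Papadimitriou (1979). Products of orientations and reversed matchings are standard (Schurr & Szabó 2004, Matoušek 2006). The set with a single corner in Section 6 plays the role of the complexes with a single free face in Goaoc et al. (2019). It is built from three cyclically overlapping lines, an idea from non-Euclidean oriented matroid programming (Fukuda 1982).

Our instances are designed, so they do not conflict with the good behavior observed on random inputs. Nor do they exclude efficient generators based on other principles.

## 2 Orientation and Corner Basics

The *improvement graph* of a function directs each edge of the cube towards the larger value. The *vector of improving directions* (VID) of a vertex records its outgoing edges.

**Theorem 2.1 (Hammer et al. (1988), Williamson Hoke (1988))** *An injective function is a CUPBF iff it has a unique local minimum on every face, iff it has a unique local maximum on every 2-face. Distinct vertices of a CUPBF have distinct VIDs.* □

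Call an orientation *good* if it is the improvement graph of a CUPBF. Two parallel edges of a square are *aligned* if they point the same way, and *opposite* otherwise. A square has a unique sink iff it contains an aligned pair. Hence **an orientation is good iff it is acyclic and every 2-face contains an aligned pair**. In a good orientation, every vertex of a face lies on a directed path from the source of that face to its sink.

**Definition 2.2** *Let $X$ be a set of vertices. The* span *of $u\in X$ is the smallest face containing $u$ and its neighbors in $X$. The vertex $u$ is a* corner *of $X$ if its span is contained in $X$. We write $X\searrow X'$ if $X'$ is obtained from $X$ by repeatedly removing a corner.*

A corner of $X$ lying in a face $F$ is a corner of $X\cap F$. If $X'\subseteq X$ are down-sets of $\{0,1\}^n$, then $X\searrow X'$, by removing vertices in order of decreasing weight. In particular, a cube can be reduced to any of its vertices, and to $\emptyset$.

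**Lemma 2.3** *Let $W$ be a subset of a product of two cubes. Let $P\searrow P'$ in the first cube and $R\searrow R'$ in the second, and put $E=(P\setminus P')\times(R\setminus R')$. If $P\times R\subseteq W$, and all neighbors in $W$ of vertices of $E$ lie in $P\times R$, then $W\searrow W\setminus E$.*

*Proof.* Remove $E$ in the lexicographic order of the two removal sequences. When $(x,y)$ is reached, its span is the product of the spans that $x$ and $y$ have when they are removed in their own sequences. No vertex of this product has been removed yet. □

## 3 Schemes for Completely Unimodal Generation

In this section we describe the two schemes and state the results. ETH denotes the Exponential Time Hypothesis.

### 3.1 The Gluing Scheme

Take two $n$-dimensional CUPBFs as the left and right facets of an $(n+1)$-cube. A *gluing* directs the $2^n$ connecting edges so that the whole orientation is good. It is *absorbing* if they all point the same way. The problem GLUING asks, given the two tables, whether a non-absorbing gluing exists.

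The connecting edges at $x$ and $y$ must point the same way in two cases:

1. $x$ and $y$ are neighbors, and the left and right copies of the edge $xy$ are opposite;
2. the left VID of $x$ equals the right VID of $y$.

The *classes* are the equivalence classes generated by these rules, and $k$ denotes their number.

The procedure BREAK-CYCLES of Björklund et al. (2002) starts with one class pointing right and all others pointing left. A call fails if its assignment is absorbing, and otherwise succeeds if it is acyclic. In the remaining case it picks a cycle. For each leftward class on that cycle it recurses with the class flipped, until some call succeeds.

**Theorem 3.1** GLUING *is NP-complete. Under ETH it can be solved neither in time $2^{o(k)}2^{O(n)}$ nor, for any fixed $\varepsilon>0$, in time $2^{2^{(1-\varepsilon)n}}$.*

**Theorem 3.2** *For infinitely many $n$ there are two $n$-dimensional CUPBFs, with $k\ge 2^{n-O(\sqrt n\log n)}$ classes, on which* BREAK-CYCLES *makes $2^{\Omega(k)}$ calls. This holds for every rule for picking cycles, and for all but one of the $k$ choices of the initial class.*

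### 3.2 The Incremental Scheme

Since $f$ is a CUPBF iff $-f$ is, we let this scheme assign the smallest values first. A vertex may receive the next value if, in every face containing it, it is the first to be numbered or has a numbered neighbor. This says exactly that it is a corner of the set of unnumbered vertices. By Theorem 2.1, the complete runs produce exactly the orderings of the vertices given by CUPBFs.

The problem COMPLETION asks whether a legal partial run, given as a table with $2^n$ entries, can be completed. Thus we are given $\{0,1\}^n\searrow X$ and must decide whether $X\searrow\emptyset$.

**Theorem 3.3** COMPLETION *is NP-complete. Under ETH it cannot be solved in time $2^{2^{(1-\varepsilon)n}}$ for any fixed $\varepsilon>0$.*

A look-ahead rule that names a safe next vertex whenever one exists would decide COMPLETION by iteration. So no such rule runs in time $2^{O(n)}$ unless **P** = **NP**.

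Chalopin et al. (2022, Lemma 4.2 and Propositions 4.1 and 4.3) show that removing a corner preserves ampleness, and that legal runs are the partial shellings of the cross-polytope. This gives the following.

**Corollary 3.4** *It is NP-complete to decide whether a partial shelling of the $n$-dimensional cross-polytope extends to a shelling, when the input lists all $2^n$ facets. It is also NP-complete to decide whether an explicitly listed ample class has a corner peeling.* □

The table compares the lower bounds with exhaustive search over assignments to classes and over sets of vertices, respectively.

| Problem | Excluded under ETH | Upper bound |
|---|---|---|
| GLUING | $2^{o(k)}2^{O(n)}$ and $2^{2^{(1-\varepsilon)n}}$ | $2^k2^{O(n)}$, where $k\le 2^n$ |
| COMPLETION | $2^{2^{(1-\varepsilon)n}}$ | $2^{2^n}2^{O(n)}$ |

## 4 Encoding Formulas in Hypercubes

Let $\varphi$ be a CNF formula with $N$ literal occurrences, in which each variable occurs a bounded number of times. Satisfiability of such formulas is NP-complete, and under ETH it has no $2^{o(N)}$ algorithm (Tovey 1984, Impagliazzo, Paturi & Zane 2001). We encode $\varphi$ in a cube of dimension $(1+o(1))\log_2N$.

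### 4.1 Switches

Let $G$ be a square with vertices $a,b,c,d$ in cyclic order. A good orientation of $G$ containing $a\to b$ and $c\to d$ must align the other two edges. So it is induced by the order $a,b,c,d$, called *on*, or by the order $c,d,a,b$, called *off*.

Take one copy of $G$, called a *switch*, for each literal occurrence. Add the following arcs, called *links*:

- a *clause link* from $a$ in each occurrence to $d$ in the cyclically next occurrence of its clause;
- a *conflict link* from $c$ in each occurrence to $b$ in each complementary occurrence;
- *inner links* from $a$ to $b$ and from $c$ to $d$ in each switch.

A *setting* $\beta$ turns each switch on or off. Let $D_\beta$ be the resulting digraph of switch edges and links. A truth assignment induces the setting in which exactly the true occurrences are on.

**Lemma 4.1** *If some $D_\beta$ is acyclic, then $\varphi$ is satisfiable. If $\beta$ is induced by a truth assignment, then every closed walk in $D_\beta$ contains a clause link, and the clause of any such link is false.*

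*Proof.* If $D_\beta$ is acyclic, then no clause is entirely off, and no two complementary occurrences are both on. Making the occurrences that are on true satisfies $\varphi$.

Inner links duplicate switch edges, so a closed walk uses other links. These enter a switch at $b$ or $d$ and leave it at $a$ or $c$. The only such passages through a switch are from $b$ to $c$ when it is on, and from $d$ to $a$ when it is off. So the walk either follows conflict links between switches that are on, or goes around a clause that is entirely off. The former is impossible for an induced setting. □

### 4.2 A Compact Layout

Let $\Gamma$ be the directed multigraph with a node for each switch and an arc for each link. Its in-degrees and out-degrees are at most a constant $\Delta$.

**Lemma 4.2** *In time polynomial in $N$ one can construct a subdivision $\Gamma'$ of $\Gamma$, with each arc subdivided at least twice, and sets $v_e\subset t_e\subset[m]$ for the nodes $e$ of $\Gamma'$, such that:*

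1. *$m=\log_2N+O(\sqrt{\log N}\log\log N)$;*
2. *the $v_e$ are distinct sets of a common size $r\ge1$, and the $t_e$ are distinct sets of size $r+1<m$;*
3. *for $e\ne e'$, we have $v_{e'}\subset t_e$ iff $e\to e'$ is an arc of $\Gamma'$.*

*Proof.* Put $h=\max(\Delta,\lceil\sqrt{\log_2N}\rceil)$. A *digit* is an $h$-subset of $[2h]$, and there are $q=\binom{2h}{h}$ digits. Give the nodes of $\Gamma$ distinct *addresses* of $\ell=\lceil\log_qN\rceil$ digits.

By König's edge-coloring theorem, the arcs split into $\Delta$ groups, each contained in a permutation of the addresses. Every permutation of $[q]^\ell$ is an efficiently computable product of $2\ell-1$ permutations, each altering only one fixed position (Beneš 1965). Factor the $\Delta$ permutations in this way.

A *word* consists of an address, a spare digit, and a *clock* from $\{0\}\cup([\Delta]\times[4\ell-1])$. View it as a set by placing the $\ell+1$ digits, and the clock as a singleton, in disjoint fields. The fields have total size $m=2h(\ell+1)+O(\ell)$. Since $2h\le\log_2q+\log_2(2h+1)$, this gives (1).

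Fix distinct digits $\rho_0,\dots,\rho_\Delta\subset[h+1]$. For the node with address $x$, put $v=(x,\rho_0,0)$ and $t=(x,[h+1],0)$.

An arc of group $j$ from $x$ to $y$ becomes a sequence of words that starts at $(x,\rho_j,0)$ and runs through $4\ell-1$ rounds. Round $s$ first sets the clock to $(j,s)$. It then changes one digit by a shortest sequence of single-element exchanges:

- round $2i-1$ copies into the spare the address digit in the position of the $i$-th factor;
- round $2i$ alters that address digit as the factor prescribes;
- the last round sets the spare to $\rho_0$.

A final step resets the clock, reaching $(y,\rho_0,0)$. The words before this last one are the sets $v_e$ of the subdividing nodes, and $t_e$ is the union of $v_e$ and the next word.

A nonzero clock determines which digit is changing. The clock and the other $\ell$ digits then determine the arc, since they reveal the address at the start of the round. Hence the $v_e$ are distinct.

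Each $t_e$ has its extra element in one field, and any word inside $t_e$ agrees with $v_e$ in all other fields. For a node of $\Gamma$, (3) is now immediate. If the extra element is in the clock field, $t_e$ contains only two words. Otherwise, all $v_{e'}$ inside $t_e$ lie on one shortest exchange sequence and are pairwise one exchange apart, so there are again only two. This proves (3). Finally, $t_e=t_{e'}$ with $e\ne e'$ would give a cycle of length two in $\Gamma'$, and there is none. □

### 4.3 Switch Cubes

Let $Z=G\times2^{[m]}$, with vertices $(x,w)$. Each node $e$ of $\Gamma'$ has a *block* $G\times\{v_e,t_e\}$, and the blocks are disjoint. The blocks of the nodes subdividing a link form its *wire*.

Given a setting $\beta$, we define an orientation $O_\beta$ of $Z$. The two copies of $G$ in a block get the same good orientation, and the block gets a set $T_e\subseteq G$:

- For a switch, the orientation is given by $\beta$, and $T_e=G$.
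- In the wire of a link from $p$ to $p'$, every block but the last has a fixed orientation with source $p$, and $T_e=\{p\}$.
- The last block of that wire has a fixed orientation with sink $p'$, and $T_e=\{p'\}$.

Outside the blocks, $G\times\{w\}$ is off for $w=\emptyset$ and on for all other $w$. Edges that change $w$ point towards the smaller set, except for the *reversed* edges $(x,v_e)\to(x,t_e)$ with $x\in T_e$.

**Lemma 4.3** *In $O_\beta$, every 2-face contains an aligned pair, and distinct vertices have distinct VIDs. For every directed cycle, its moves in switch blocks and its passages through wires form a closed walk in $D_\beta$.*

*Proof.* The copies of $G$ are good. In a 2-face with $x$ constant, the reversed edges form a matching, so one parallel pair contains none of them and is aligned. In a mixed 2-face, the two $G$-edges are aligned if the face lies in a block, and the other two edges are aligned if it does not.

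Without reversals the VIDs are distinct, because they record $w$ and the VID within $G$. Each reversal only exchanges the VIDs of its two endpoints.

A directed cycle must change $w$, and $w$ grows only from some $v_e$ to $t_e$. So the changes of $w$ alternate as $v_e\to t_e\to v_{e'}$, where $e'=e$ or $e\to e'$ is an arc. Each block is acyclic, since its two squares have the same acyclic orientation. Hence the cycle moves from block to block along arcs of $\Gamma'$, and uses a reversed edge in every block it crosses.

Consider a passage through the wire of a link from $p$ to $p'$. In the first block the cycle must visit the source $p$ of $G$, so it enters with $x=p$. In the last block it visits the sink $p'$, so it leaves with $x=p'$. The passage therefore corresponds to the link. □

By Lemmas 4.1 and 4.3, a satisfying assignment induces a good $O_\beta$. For the converse, call the following edges of $O_\beta$ *essential*. They do not depend on $\beta$.

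- (E1) The reversed edges.
- (E2) The edges $(x,t_{e'})\to(x,v_e)$, for $e'\to e$ an arc and $x\in T_e$.
- (E3) The two $G$-edges entering $(p',v_e)$, for $e$ last in its wire and $T_e=\{p'\}$.

**Lemma 4.4** *If some good orientation of $Z$ contains all essential edges, then $\varphi$ is satisfiable.*

*Proof.* Consider a link from $p$ in switch $\sigma$ to $p'$ in switch $\sigma'$, with wire $e_1,\dots,e_s$. Edges (E1) and (E2) give a path from $(p,v_\sigma)$ to $(p,t_{e_{s-1}})$. By (E2) and (E3), $(p',v_{e_s})$ is the sink of the face $G\times\{t_{e_{s-1}},v_{e_s}\}$, so the path continues to it. Two more essential edges lead to $(p',v_{\sigma'})$.

Thus every link is realized by a directed path between the squares $G\times\{v_\sigma\}$. By the inner links and acyclicity, each of these squares is on or off. For the resulting setting, $D_\beta$ is acyclic, and Lemma 4.1 applies. □

## 5 Gluing-Hard Instances

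Split $Z$ into a left facet, where $x\in\{a,b\}$, and a right facet, where $x\in\{c,d\}$. Identify both with the cube $Z'$ whose vertices are the edges between them.

The orientations $O^0$ and $O^1$ of the two facets do not depend on $\beta$. They are good by Lemma 4.3, because $D_\beta$ has no closed walk avoiding the switch edges $bc$ and $ad$.

Partition $Z'$ into the set $Z^*$ of edges in switch blocks, and the sets $Z^\leftarrow$ and $Z^\rightarrow$ of the other edges, according to their direction. The sink of $O^0$ has $w=\emptyset$ and lies in $Z^\leftarrow$. Its source has $w=[m]$ and lies in $Z^\rightarrow$.

We add two coordinates to force the directions outside $Z^*$. Let $H$ be a square with vertices $0,1,2,3$ in cyclic order, and call $Z'\times\{i\}$ *slice $i$*. Define two orientations of $Z'\times H$.

- **Left cube.** Every slice carries $O^0$. The square $\{z\}\times H$ is ordered $0,1,2,3$ if $z\in Z^\leftarrow$, ordered $1,2,3,0$ if $z\in Z^\rightarrow$, and ordered $1,2,0,3$ if $z\in Z^*$.
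- **Right cube.** Every square $\{z\}\times H$ is ordered $2,1,0,3$. Slice 0 carries $O^1$, and the other slices carry the reverse of $O^0$.

In each cube, all copies of one factor have the same good orientation, and all copies of the other are good. So both cubes are good. Their dimension is $n=m+3$.

Outside slice 0, the two cubes disagree on exactly the following edges: all edges within slices 1, 2 and 3; all edges $12$; the edges $01$ over $Z^\leftarrow$; and the edges $03$ over $Z^\rightarrow$. By rule 1, each of the following two sets of connecting edges therefore lies within one class:

$$L=(Z'\times\{1,2\})\cup(Z^\leftarrow\times\{0\}),\qquad R=(Z'\times\{3\})\cup(Z^\rightarrow\times\{0\}).$$

Let $\widehat O_\beta$ direct $L$ leftwards, $R$ rightwards, and $Z^*\times\{0\}$ as in $O_\beta$.

**Lemma 5.1** *For every setting $\beta$, the orientation $\widehat O_\beta$ is constant on classes, and each of its directed cycles yields a directed cycle of $O_\beta$. Moreover, $L$ and $R$ are classes, and each switch contributes one or two further classes.*

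*Proof.* Rule 1 is respected by the list above and, within slice 0, by Lemma 4.3.

For rule 2, inspect the four orders on $H$. On either side, a vertex with an outgoing edge $01$ or $23$ has its connecting edge in $L$. A vertex with no outgoing $H$-edge has it in $R$. The remaining vertices are $(z,0)$ on the right. On the left they are $(z,1)$, $(z,3)$ or $(z,0)$, according as $z$ lies in $Z^\leftarrow$, $Z^\rightarrow$ or $Z^*$. In each case the connecting edge points the same way as the edge $z$ of $O_\beta$. Suppose such a left vertex over $z$ and such a right vertex over $z'$ have equal VIDs. Then the VID of $z$ in $O^0$ equals that of $z'$ in $O^1$. As $O_\beta$ has distinct VIDs, the edges $z$ and $z'$ point the same way.

No edge enters the union of the right slices 1 and 2, and no edge leaves the right slice 3. So a cycle stays in the left cube and the right slice 0. Contracting each left square $\{z\}\times H$ turns it into a nontrivial closed walk in $O_\beta$.

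Finally, the four connecting edges of a switch block form two pairs under rule 1. Varying $\beta$ separates $L$, $R$ and the individual switches. □

*Proof of Theorem 3.1.* Membership in NP is clear. If $\varphi$ is satisfiable, Lemmas 4.1, 4.3 and 5.1 show that the induced $\widehat O_\beta$ is a gluing, and it is not absorbing.

Conversely, take a non-absorbing gluing. Suppose $L$ points right, and let $z_0\in Z^\leftarrow$ be the sink of $O^0$. Every left vertex $(z,0)$ reaches the left vertices $(z_0,0)$, $(z_0,1)$, $(z_0,2)$ in turn. It then reaches the right vertex $(z_0,2)$, which is the source of the right cube. By acyclicity, all connecting edges of slice 0 point right. These include edges of $R$, so the gluing is absorbing, a contradiction.

Suppose $R$ points left, and let $z_1\in Z^\rightarrow$ be the source of $O^0$. Every right vertex reaches the right sink $(z_1,3)$, then the left vertices $(z_1,3)$ and $(z_1,0)$, and then every left vertex $(z,0)$. Again the gluing is absorbing.

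So $L$ points left and $R$ points right. The two copies of slice 0 then form a good orientation of $Z$ containing all essential edges, and $\varphi$ is satisfiable by Lemma 4.4.

The reduction is polynomial, with $2^n=N^{1+o(1)}$ and $k\le2N+2$. Either running time in the theorem would therefore decide $\varphi$ in time $2^{o(N)}$. □

### 5.1 Further Bounds on Backtracking

Urquhart (1987) constructed an infinite family of unsatisfiable CNF formulas $\psi$, with bounded clause length and a bounded number of occurrences per variable, whose resolution refutations all have size $2^{\Omega(|\psi|)}$. A decision tree that queries variables and finds a false clause is a tree-like resolution refutation. So it needs $2^{\Omega(|\psi|)}$ leaves.

*Proof of Theorem 3.2.* Obtain $\varphi$ from $\psi$ by replacing each variable with the exclusive or of two new ones and expanding each clause into CNF. Then $N=\Theta(|\psi|)$, and occurrences remain bounded. If one variable in each pair is fixed arbitrarily, a false clause of $\varphi$ still identifies a false clause of $\psi$, up to renaming literals.

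Build the two cubes from $\varphi$. By Lemma 5.1 we have $k=\Theta(N)$, and Lemma 4.2 gives $k\ge2^{n-O(\sqrt n\log n)}$. Since $\varphi$ is unsatisfiable, every call of BREAK-CYCLES fails.

Let the initial class be any class other than $L$. If it belongs to a switch, fix the variable of that switch so that the switch is on. Fix one variable in each remaining pair arbitrarily. For every truth assignment extending these choices, the initial class points right in the induced $\widehat O_\beta$.

We turn the recursion tree into a decision tree. The invariant is that each class pointing right in the current call also points right in $\widehat O_\beta$. Then $L$ points left, so the call is not absorbing. It therefore picks a cycle and recurses on every leftward class of that cycle.

Query the directions of these classes in $\widehat O_\beta$, each of which depends on at most one variable. At the first class that points right, move to the corresponding recursive call. If all point left, the cycle is present in $\widehat O_\beta$. By Lemmas 5.1, 4.3 and 4.1 it then identifies a false clause, and we stop.

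This decision tree has at most one leaf per call. Hence there are $2^{\Omega(|\psi|)}=2^{\Omega(k)}$ calls. □

## 6 A Set with a Single Corner

In COMPLETION we cannot prescribe edges between unnumbered vertices directly. The following set lets us force them.

**Theorem 6.1** *There is a set $K$ with $\{0,1\}^{12}\searrow K\searrow\emptyset$ that has exactly one corner. This corner has a neighbor in $K$.*

*Proof.* Write the vertices $00,10,11,01$ of a square as the letters $0,1,2,3$. The 6-cube $Q$ then consists of the three-letter words. A *rotation* of a word is a cyclic shift. Define $S\subset A\subset B$ as follows:

- $B$ consists of the words containing a 0, except the rotations of $130$;
- $A$ consists of the words over $\{0,2,3\}$ containing a 0, together with the rotations of $120$;
- $S$ is the path $201,202,302,002,012$.

Appendix A lists removal sequences showing

$$Q\searrow A\searrow S,\qquad Q\searrow B\searrow S,\qquad S\searrow\emptyset.$$

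*Corners of $B$.* A word $x00$ is not a corner: its neighbors $x10$ and $x03$ lie in $B$, but $x13$ does not. A word $xy0$ with $x,y\neq0$ has span $**0$, which contains $130$, unless it is adjacent to $130$. So up to rotation the only corners are $120$ and $230$. Both lie in $A$. Their spans are 3-dimensional and contain $210\in B\setminus A$.

*Corners of $A$.* If a word of $A$ has a letter 3, both its neighbors in that position lie in $A$. Its span then contains the word with a 1 in that position. So it can be a corner only if it is a rotation of $320$, and the span of $320$ contains $130\notin A$. The spans of $000$, $200$ and $220$ contain $333$, $233$ and $130$, respectively. So the only corners are the rotations of $120$, and their spans are squares.

Now put

$$K=(S\times B)\cup(A\times A)\cup(B\times S).$$

Starting from $Q\times Q$, Lemma 2.3 removes in turn

$$(Q\setminus A)^2,\quad (A\setminus S)\times(Q\setminus A),\quad S\times(Q\setminus B),$$

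and then the mirror images of the last two sets. This leaves $K$. The same lemma then removes $(A\setminus S)^2$, $S\times(B\setminus S)$ and $B\times S$, leaving $\emptyset$. In particular, $K$ has a corner.

Let $(x,y)$ be a corner of $K$, and suppose $y\in S$. Then $x$ is a corner of $B$, so $x\in A$ and the span of $x$ contains some $x'\in B\setminus A$. The set $\{y':(x,y')\in K\}$ is $A$ or $B$, and $y$ is a corner of it. The span of $y$ thus has dimension at least two and contains some $y'\notin S$. But then $(x',y')\notin K$ lies in the span of $(x,y)$, a contradiction. Symmetrically, $x\notin S$.

Hence $x$ and $y$ are corners of $A$ outside $S$, which gives $(x,y)=(120,120)$. Its neighbor $(220,120)$ lies in $K$. □

## 7 Completion-Hard Instances

Complement coordinates so that the corner of $K$ is $0$. Let $Y=\{0,1\}^{24}$, and consider the chain

$$F_0=\{0\}\ \subset\ F_1=K\times\{0\}\ \subset\ F_2=K\times K\ \subset\ F_3=Y.$$

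By Theorem 6.1 and Lemma 2.3, $Y\searrow F_i\searrow\emptyset$ for each $i$.

Color $\Gamma'$ properly with three colors: one for the switches, and two alternating along each wire. By Lemma 4.2, if $e$ has color $\kappa$, then

$$G\times2^{t_e}\text{ meets no other block of color }\kappa.\tag{$*$}$$

For each color $\kappa$, define a *level* $\lambda_\kappa:Z\to\{0,1,2,3\}$.

- In a block $e$ of color $\kappa$, the vertices $(x,v_e)$ and $(x,t_e)$ with $x\in T_e$ have levels 1 and 2, respectively. The other vertices have level 0 if $e$ is last in its wire, and level 3 otherwise.
- Outside these blocks, $(x,w)$ has level 3 if $w\subset t_e$ for some $e$ of color $\kappa$, and level 0 otherwise.

Within a block of color $\kappa$, the level $\lambda_\kappa$ never decreases along an edge of $O_\beta$.

We work in $Z\times Y^3$, which has dimension $n=m+74$. Let $Y_\kappa$ be the face of $Y^3$ on which all components but the $\kappa$-th are zero. Define

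$$X=\bigcup_\kappa\ \{(z,y):\ y\in F_{\lambda_\kappa(z)}\subseteq Y_\kappa\}.$$

Note that $X$ contains the face $Z\times\{0\}$.

**Lemma 7.1** *We have $Z\times Y^3\searrow X$, by a sequence computable in time $2^{O(n)}$.*

*Proof.* The union of $Z\times\{0\}$ and the faces $G\times2^{t_e}\times Y_\kappa$, where $\kappa$ is the color of $e$, is a down-set. Reduce the cube to this set first. It differs from $X$ only over the blocks, which we treat one at a time.

Fix a block $e$ of color $\kappa$, and consider first the cube $G\times\{v_e,t_e\}\times Y_\kappa$ on its own. Process the vertices $z$ of the block in a topological order of any $O_\beta$, whose restriction to the block is good. At $z$, reduce $\{z\}\times Y_\kappa$ to $\{z\}\times F_{\lambda_\kappa(z)}$. The fibers over earlier neighbors of $z$ are contained in $F_{\lambda_\kappa(z)}$. The later neighbors span a face whose fibers are still full. So Lemma 2.3 applies.

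Now view this sequence in the whole cube. Every removed vertex has $0\ne y\in Y_\kappa$. By $(*)$, all its remaining neighbors lie in the face $G\times2^{t_e}\times Y_\kappa$, and the treatment of other blocks has left that face intact. The face is the product of the cube just considered with $2^{v_e}$. Lemma 2.3, with only $v_e$ removed from the second factor, shows that the sequence is legal. □

**Lemma 7.2** *If $X\searrow\emptyset$, then $\varphi$ is satisfiable.*

*Proof.* Together with Lemma 7.1 we get a complete run, and hence a good orientation of $Z\times\{0\}$. By Lemma 4.4, it suffices to show that it contains every essential edge $z'\to z$.

In the color of the block containing $z$, the levels of $z'$ and $z$ are $1,2$ for (E1), and $0,1$ for (E2) and (E3). So there are twelve coordinates of $Y^3$ such that, with all others zero, $X$ has fiber $K$ over $z$ and fiber $\{0\}$ over $z'$.

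The first vertex removed from this copy of $K$ is a corner of $K$, so it is $(z,0)$. At that moment it has a neighbor $(z,y)$ in the copy. If $(z',0)$ were still present, the span of $(z,0)$ would contain $(z',y)\notin X$. Hence $(z',0)$ is numbered before $(z,0)$. □

**Lemma 7.3** *If $\varphi$ is satisfiable, then $X\searrow\emptyset$.*

*Proof.* Take a good $O_\beta$, and remove the fibers over the vertices of $Z$ in a topological order. Let $z=(x,w)$ be the current vertex, and let $U$ be the face spanned by $z$ and its later neighbors. Since $z$ is the source of $U$, all fibers over $U$ are intact.

First consider each color $\kappa$ other than that of the block containing $z$, if there is one. Its level at $z$ is 0 or 3, and level 0 requires no action. Suppose the level is 3. Then $w\subset t_e$ for some $e$ of color $\kappa$, and $|w|\le r$. Let $U'$ be the face of $U$ on which the set component is contained in $w$. On $U'$ the level $\lambda_\kappa$ equals 3.

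The only possible later neighbor of $z$ outside $U'$ is $(x,t_{e'})$, reached by a reversed edge. The block $e'$ contains $z$, so its color is not $\kappa$, and $\lambda_\kappa(x,t_{e'})=0$. Hence all remaining neighbors of the vertices $(z,y)$ with $0\ne y\in Y_\kappa$ lie in $U'\times Y_\kappa$. Lemma 2.3, with $Y_\kappa\searrow\{0\}$, removes these vertices.

If $z$ is in no block, only $(z,0)$ now remains over $z$. It is a corner with span $U\times\{0\}$.

Otherwise, let $z$ lie in a block $e$ of color $\kappa$. The remaining fiber is $F=F_{\lambda_\kappa(z)}\subseteq Y_\kappa$. We have $U\subseteq G\times2^{t_e}$. Within the block, the level on $U$ is at least $\lambda_\kappa(z)$, and outside the block it is 3 by $(*)$. So $U\times F$ is present, and Lemma 2.3 with $F\searrow\emptyset$ removes the fiber. □

*Proof of Theorem 3.3.* Membership in NP is clear. Lemma 7.1 constructs a legal partial run in time polynomial in $N$. By Lemmas 7.2 and 7.3, it can be completed iff $\varphi$ is satisfiable. Since $2^n=N^{1+o(1)}$, an algorithm running in time $2^{2^{(1-\varepsilon)n}}$ would decide $\varphi$ in time $2^{o(N)}$. □

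## A Tables of Corner Removals

This section gives the sequences used in Theorem 6.1. Each removed word is followed, in parentheses, by the vertex opposite to it in its span. The two words together determine the span.

Let $B^+$ be the set of all words containing a 0. It is a down-set, so $Q\searrow B^+$. In the first two rows, each word is followed immediately by its two rotations.

| Reduction | Removed words |
|---|---|
| $B^+\searrow B$ | 130 (310) |
| $B^+\searrow A$ | 110 (330), 210 (330), 310 (030), 100 (330), 130 (320) |
| $A\searrow S$ | 120 (320), 220 (330), 320 (030), 230 (300), 330 (000), 020 (033), 023 (032), 022 (002), 030 (003), 033 (002), 032 (002), 000 (303), 003 (302), 300 (203), 303 (202), 200 (202), 203 (202) |
| $B\searrow S$ | 120 (310), 110 (300), 230 (310), 220 (310), 210 (300), 330 (010), 320 (010), 310 (000), 010 (031), 011 (032), 023 (031), 020 (031), 021 (032), 033 (001), 030 (001), 031 (002), 022 (002), 032 (002), 300 (103), 303 (102), 001 (103), 000 (103), 003 (102), 101 (203), 100 (203), 103 (202), 102 (302), 200 (202), 203 (202) |

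The path $S$ is removed starting from either end.
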